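# A Short Proof of Concavity and Monotonicity in a Groundwater Management Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huh, Krishnamurthy and Weber studied a finite-horizon aquifer model with i.i.d. nonnegative recharge, a concave nondecreasing benefit, and a pumping cost obtained by integrating a nonnegative, nonincreasing, convex function of the stock. They showed that each period's problem is concave, and that the optimal withdrawal and the remaining stock are both nondecreasing in the opening stock. We give a shorter proof, assuming as they implicitly do that the optimal values are finite. One regrouping of the costs shows that the whole multi-period problem is a concave program, and monotonicity follows by comparing two slopes. Neither backward induction nor Topkis's theorem is needed. We also prove without induction their result that the withdrawal is nonincreasing in the number of periods remaining.

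## 1 Introduction

The problem of how much to pump, period by period, from an aquifer with random recharge goes back to Burt [3]. Most discrete-time models charge $c(x)w$ for withdrawing $w$ from a stock $x$. Huh, Krishnamurthy and Weber [5] instead let the unit cost rise as the water level falls during the period:

$$C(x,w)=\int_{x-w}^{x}\gamma(z)\,dz, \tag{1}$$

with $\gamma$ nonnegative, nonincreasing and convex. For a concave nondecreasing benefit and i.i.d. nonnegative recharge, they established four properties of the optimal withdrawal $w_t^*(x)$ in period $t$.

- **Property** (a): it solves a concave maximization problem.
- **Property** (b): it does not decrease when $x$ increases.
- **Property** (c): neither does the remaining stock $x-w_t^*(x)$.
- **Property** (d): it does not decrease when $t$ increases.

Knapp and Olson [6] had obtained (c) under a supermodularity assumption. Krishnamurthy [7] later studied monotonicity for more general costs, without assuming a concave objective.

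The main theorem of [5] contains (a)–(c). Its proof carries four assertions through a backward induction. Each step splits the objective into four concave terms, verifies supermodularity, applies Topkis's theorem [10] twice, and invokes a result on partial maximization.

We work with all periods at once. Let $\Gamma$ be an antiderivative of $\gamma$. On every recharge path, the total reward plus $\Gamma$ of the initial stock is a concave function of the initial stock and the withdrawals. The concavity assertions follow by averaging two pumping plans, and (b) and (c) follow together from one line of inequalities. Two ingredients come from [5]: the idea of adding $\Gamma$ to the value function, and the concavity of $\Gamma(y)-\delta\Gamma(y+r)$, where $\delta$ is the discount factor. A remark in Section 3 shows that the second cannot be avoided, at least in expectation. Section 4 credits the other ideas we use.

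## 2 Model

There are $T$ periods. In period $s$ the manager observes the stock $x_s\in\mathbb R$, withdraws $w_s\ge0$, and leaves $y_s=x_s-w_s$. The next stock is $x_{s+1}=y_s+R_s$, where the $R_s$ are i.i.d. and nonnegative. The benefit $B:[0,\infty)\to\mathbb R$ is concave and nondecreasing, and $\gamma:\mathbb R\to[0,\infty)$ is nonincreasing and convex. Put $\Gamma(x)=\int_0^x\gamma(z)\,dz$, which is concave. By (1), the reward in one period is

$$G(x,w)=B(w)-\Gamma(x)+\Gamma(x-w),$$

and this is nondecreasing in $x$. Rewards are discounted by $\delta\in(0,1]$.

A *plan* from period $t$ is a sequence $\pi=(w_t,\dots,w_T)$ in which $w_t\ge 0$ is a constant and each later $w_s$ is a bounded nonnegative Borel function of $R_t,\dots,R_{s-1}$. Since a plan refers only to the recharge, it can be run from any initial stock, and a convex combination of plans is a plan. A plan started from $x_t=x$ has bounded rewards, and we write

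$$J_t(x,\pi)=E\sum_{s=t}^T\delta^{s-t}G(x_s,w_s),$$

$$V_t(x)=\sup_\pi J_t(x,\pi),\qquad U_t(x,w)=\sup_{\pi:\,w_t=w}J_t(x,\pi),$$

with $V_{T+1}=0$. As is implicit in [5], we assume that the $V_t$ are finite. This holds, for example, if $B$ is bounded. The usual principle of optimality¹ gives

$$U_t(x,w)=G(x,w)+\delta E\,V_{t+1}(x-w+R_t),\qquad V_t(x)=\sup_{w\ge0}U_t(x,w), \tag{2}$$

so $U_t$ and $V_t$ are the functions studied in [5].

As there, $w_t^*(x)$ is the supremum of the maximizers of $U_t(x,\cdot)$. We need not assume that a maximizer exists. If none does, formula (5) below serves as the definition, and the results hold with values in $[0,\infty]$.

EXAMPLE. The value function itself need not be concave. If $B(w)=w$ and $\gamma(z)=e^{-z}$, then $V_T(x)=x-1+e^{-x}$ for $x\ge0$, which is strictly convex. On the same range, $V_T(x)+\Gamma(x)=x$.

---

¹ For completeness, here is the routine verification of the first equation in (2). Conditioning on $R_t$ gives "$\le$". Each $J_{t+1}(\cdot,\pi)$ is continuous, by bounded convergence, so Lindelöf's property gives plans $\pi_1,\pi_2,\dots$ with $V_{t+1}=\sup_nJ_{t+1}(\cdot,\pi_n)$. Withdraw $w$, observe $R_t$, and then follow the best of $\pi_1,\dots,\pi_n$ for the resulting stock. Monotone convergence as $n\to\infty$ gives "$\ge$".

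## 3 Analysis

The following is Theorem 1 of [5]. Part (ii) is Property (a), and part (iii) combines Properties (b) and (c).

**Theorem 1.** *Under the assumptions of Section 2:*

(i) *$V_t$ is nondecreasing, for $1\le t\le T+1$;*

(ii) *$U_t(x,\cdot)$ is concave, for all $x$ and $1\le t\le T$;*

(iii) *$w_t^*(x)\le w_t^*(x+\epsilon)\le w_t^*(x)+\epsilon$, for all $x$, $\epsilon>0$ and $1\le t\le T$;*

(iv) *$V_t+\Gamma$ is concave, for $1\le t\le T+1$.*

*Proof.* The case $t=T+1$ is trivial, so let $t\le T$. Running the same plan from a higher stock raises every $x_s$ and so lowers no reward. This proves (i).

For (ii) and (iv), pair the term $\Gamma(y_s)$ of each reward with the term $-\Gamma(x_{s+1})$ of the next:

$$\Gamma(x)+\sum_{s=t}^T\delta^{s-t}G(x_s,w_s)=\sum_{s=t}^T\delta^{s-t}B(w_s)+\sum_{s=t}^{T-1}\delta^{s-t}h_{R_s}(y_s)+\delta^{T-t}\Gamma(y_T), \tag{3}$$

where

$$h_r(y)=\Gamma(y)-\delta\Gamma(y+r)=(1-\delta)\Gamma(y)-\delta\int_0^r\gamma(y+u)\,du. \tag{4}$$

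The function $h_r$ is concave because $\Gamma$ is concave and $\gamma$ is convex. On a fixed recharge path each $y_s$ is affine in $(x,w_t,\dots,w_T)$, so every term on the right of (3) is concave in these variables. Taking expectations, for $(x,\pi)=\lambda(x^0,\pi^0)+(1-\lambda)(x^1,\pi^1)$ with $0<\lambda<1$ we get

$$\Gamma(x)+J_t(x,\pi)\ \ge\ \lambda\big[\Gamma(x^0)+J_t(x^0,\pi^0)\big]+(1-\lambda)\big[\Gamma(x^1)+J_t(x^1,\pi^1)\big].$$

The supremum over all $\pi^0,\pi^1$ gives (iv). The supremum with their first withdrawals held fixed shows that $\Gamma(x)+U_t(x,w)$ is concave in $(x,w)$, which gives (ii).

For (iii), use (2) to write $\Gamma(x)+U_t(x,w)=B(w)+g(x-w)$, where $g(y)=\Gamma(y)+\delta E\,V_{t+1}(y+R_t)$. Setting $w=0$ shows that $g$ is concave. The left derivative of $U_t(x,\cdot)$ at $w>0$ is

$$m_t(x,w)=B'_-(w)-g'_+(x-w),$$

the subscripts $\pm$ denoting one-sided derivatives. By (ii), $U_t(x,\cdot)$ is nondecreasing while this slope is nonnegative and strictly decreasing afterwards. Hence

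$$w_t^*(x)=\sup\{w>0:\ m_t(x,w)\ge0\},\qquad\text{with }\sup\emptyset=0. \tag{5}$$

Since $B'_-$ and $g'_+$ are nonincreasing,

$$m_t(x+\epsilon,w+\epsilon)\ \le\ m_t(x,w)\ \le\ m_t(x+\epsilon,w).$$

By (5), the right inequality gives $w_t^*(x)\le w_t^*(x+\epsilon)$, and the left one gives $w_t^*(x+\epsilon)\le w_t^*(x)+\epsilon$. □

Property (d) is Corollary 1 of [5]. To prove it, we take the upper and lower envelopes of two stock paths.

**Corollary 1.** *Under the assumptions of Section 2, $V_t-V_{t+1}$ is nondecreasing for $1\le t\le T$; equivalently, $V_t(x)$ is submodular in $(t,x)$. Moreover, $w_t^*(x)\le w_{t+1}^*(x)$ for all $x$ and $1\le t<T$.*

*Proof.* For $t=T$ the first claim is Theorem 1(i), so let $t<T$. As the recharges are i.i.d., $V_{t+1}$ is also the optimal value over the periods $t,\dots,T-1$. Let $x\le x'$. On the same recharge path, run a long plan (periods $t,\dots,T$) from $x$ and a short plan (periods $t,\dots,T-1$) from $x'$. Mark the variables of the short plan with primes.

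Form a new long plan from $x'$ and a new short plan from $x$ as follows. In each period $s<T$, the long one pumps from $\max(x_s,x_s')$ down to $\max(y_s,y_s')$, and the short one pumps from $\min(x_s,x_s')$ down to $\min(y_s,y_s')$. This respects the dynamics, since adding $R_s$ commutes with max and min. In period $T$ the new long plan withdraws $w_T$.

For $s<T$, the two new withdrawals lie between $w_s$ and $w_s'$ and have sum $w_s+w_s'$. So they are admissible, and by concavity of $B$ their combined benefit is no smaller. Their combined cost is unchanged, because $\Gamma$ is evaluated at the same two opening stocks and the same two closing stocks. In period $T$, the same amount is withdrawn from a stock at least as high. Taking expectations, and then suprema over the original plans, yields

$$V_t(x)+V_{t+1}(x')\le V_t(x')+V_{t+1}(x),$$

which is the first claim.

By (2) and the first claim,

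$$U_t(x,w)-U_{t+1}(x,w)=\delta E\big[(V_{t+1}-V_{t+2})(x-w+R_t)\big]$$

is nonincreasing in $w$. Thus $m_t\le m_{t+1}$, and (5) gives $w_t^*\le w_{t+1}^*$. □

REMARK: Convexity of $\gamma$ was used only in (4), and that step is needed in the following sense. Suppose that $\gamma$ is merely nonnegative and nonincreasing and that $ER_1<\infty$, and put $h(y)=E\,h_{R_1}(y)$.

If $h$ is concave, Theorem 1 still holds. Indeed, $R_s$ is independent of $y_s$, so $h(y_s)$ can replace $h_{R_s}(y_s)$ in the expectation of (3).

Conversely, take $T=2$ and $B(w)=\gamma(a)w$ for some $a\in\mathbb R$. In the last period it is optimal to pump any stock $z\ge a$ down to $a$, so $V_2(z)+\Gamma(z)=\gamma(a)(z-a)+\Gamma(a)$ for such $z$. Hence, for $0\le w\le x-a$, the function $U_1(x,w)$ equals $h(x-w)$ plus an affine function of $w$. If (ii) holds for all these benefit functions, then $h$ is concave on every interval $[a,x]$, and therefore on $\mathbb R$.

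## 4 Related Problems of Resource Allocation

The regrouping in (3) is an old device. It appears in Veinott's work on inventories [11], in Spence and Starrett's on capital accumulation [9], and in Reed's on harvesting [8], where the cost has the form (1). There it separates the periods and leads to a myopic or constant-escapement policy. Here a nonlinear $B$ keeps the periods coupled, but the regrouped problem is still concave. Averaging two controls is likewise the standard way to handle convex control problems with linear dynamics; see, for example, [4, Theorem 3.15].

Analogues of (b)–(d) hold for the "invincible fighter", who rations ammunition among randomly arriving enemies [1, 2]. This connection was pointed out in [5]. Our comparison of slopes is a continuous counterpart of the comparison of increments in [2, Theorem 4.2]. The envelope construction in Corollary 1 is the familiar lattice exchange [10]. It performs along an entire path the exchange that [5] performs one period at a time.
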